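\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title[The exact loss of observability under output feedback]{Nonuniform complete observability; the exact loss under output feedback and optimal Gramian bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much an output injection $A\mapsto A-KC$ of given energy can distort, in the worst case, the observability Gramian of a nonautonomous linear system. We first find the best dimension-free constants, with no growth assumption on the plant. The main result concerns windows $[t,t+\sigma]$ of fixed length on which the energy of $K$, weighted by an exponential upper bound of the Gramian, is at most $2ct+o(t)$. For a plant of dimension $n$ having the nonuniform Kalman property with exponent $\varepsilon$, the upper exponent of the Gramian increases by at most $c$ if $c\le n\varepsilon$, and by at most $2\sqrt{cn\varepsilon}-n\varepsilon$ otherwise. Single-output systems attain these values. Nonuniform complete observability with a fixed window is preserved when the weighted energy is $o(t)$, and can be lost when it is $O(t)$. Finally, for skew-symmetric plants, we find the largest closed-loop Gramian up to an absolute factor, in every dimension and for every energy at least one.
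\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of art}
Consider the linear time-varying system
\begin{equation}\label{open}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad t\ge0,
\end{equation}
with state $x(t)\in\mathbb R^n$ and output $y(t)\in\mathbb R^m$. Since the work of Kalman \cite{Kalman}, the observability of the pair $(A,C)$ has been measured by the Gramian
\[
M(t,T)=\int_t^T\Phi_A^\top(s,t)C^\top(s)C(s)\Phi_A(s,t)\,ds,
\]
where $\Phi_A$ is the transition matrix of the \emph{plant} $\dot x=A(t)x$. An output feedback $u=-F(t)y$ produces the closed loop
\begin{equation}\label{closed}
\dot x(t)=\bigl(A(t)-K(t)C(t)\bigr)x(t),\qquad y(t)=C(t)x(t),
\end{equation}
with gain $K=BF$. We denote its Gramian by $\tilde M(t,T)$. The two Gramians have the same kernel, so the preservation problem is quantitative: how far from $M$ can $\tilde M$ be?

\subsubsection{\textnormal{\textbf{Uniform framework}}}
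Suppose that $\beta_0I\le M(t,t+\sigma)\le\beta_1I$ for all $t$, with $\beta_0>0$. This is \emph{uniform complete observability}. A standard lemma of adaptive control states that the closed loop inherits this property if $\beta_1\int_t^{t+\sigma}\|K\|^2\le\kappa$ for all $t$; see \cite[Lemma 2.5.2]{SB} and \cite[Lemma 4.8.1]{IS}. The closed-loop constants given in \cite{SB} are
\begin{equation}\label{SBconst}
\beta_0(1+\sqrt\kappa)^{-2}\quad\text{and}\quad\beta_1e^{\kappa}.
\end{equation}
Zhang and Zhang \cite{ZZ} discussed difficulties in the existing results and gave a new proof with other Gramian bounds.

\subsubsection{\textnormal{\textbf{Nonuniform framework}}}
Following the controllability theory of \cite{HMR}, Huerta \cite{H} introduced \emph{nonuniform complete observability} (NUCO), in which the bounds of $M(t,t+\sigma)$ are proportional to $e^{-2\nu_0t}$ and $e^{2\nu_1t}$. The main result of \cite{H} is that NUCO is preserved if
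\begin{equation}\label{Hhyp}
\begin{gathered}
\|\Phi_A(t,\tau)\|\le K_0e^{\varepsilon\tau}e^{a|t-\tau|},\qquad
\|K(t)\|\le\mathcal Ke^{\delta t},\qquad \|C(t)\|\le\mathcal Ce^{-\gamma t},\\
\gamma>\varepsilon+\delta>a .
\end{gathered}
\end{equation}
Its proof adapts \cite{ZZ} and replaces $\nu_0$ by $2\nu_0+\nu_1$. That paper asks whether the first hypothesis in \eqref{Hhyp} can be relaxed to the nonuniform Kalman property.

Huerta and Monz\'on later related NUCO to detectability \cite{HM1,HM2}. Their preservation result \cite[Theorem 8]{HM2} treats a decaying gain and a growing output matrix on the whole line, and has no condition on $a$. It still requires nonuniform bounded growth and a strict inequality between the three exponents, and its lower exponent is again $2\nu_0+\nu_1$.

\subsection{Novelty of this work}
We give upper bounds together with examples that match them. In the examples the gain $K$ is unrestricted, which corresponds to $B=I$.

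The first result (Theorems \ref{thm:ineq} and \ref{thm:opt}) is that the best dimension-free factors relating $\tilde M$ to $M$ are the two solutions $\Lambda$ of
\[
\log\Lambda+\Lambda^{-1}-1=\kappa,
\]
where $\kappa$ is the energy of the gain weighted by the Gramian. No growth hypothesis is needed. This gives the optimal replacement for \eqref{SBconst}. It also shows that the loss in the exponent $\nu_0$ does not occur under \eqref{Hhyp}, and it answers the question on the Kalman property.

The second result is the main one (Theorem \ref{thm:main}), and it says exactly what a nonuniform growth hypothesis contributes. Let the weighted energy on windows of a fixed length be at most $2ct+o(t)$. Among the plants of dimension $n$ having the nonuniform Kalman property with exponent $\varepsilon$, the largest possible increase of $\nu_1$ is $\Delta(c,n\varepsilon)$, where
\begin{equation}\label{Delta}
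\Delta(c,d):=\max_{0\le\theta\le d}\bigl(2\sqrt{c\theta}-\theta\bigr)=
\begin{cases}c&\text{if }c\le d,\\ 2\sqrt{cd}-d&\text{if }c\ge d.\end{cases}
\end{equation}
Thus the growth hypothesis is of no help until $c$ exceeds $n\varepsilon$. We also obtain a sharp threshold (Theorem \ref{thm:threshold}): NUCO with a fixed window survives every gain of size $o(\sqrt t\,e^{-\nu_1t})$, while any prescribed positive multiple of $-\sqrt t\,e^{-\nu_1t}$ destroys it for some scalar system.

The third result (Theorem \ref{thm:cons}) concerns skew-symmetric plants, which do not grow at all. In dimension $n$, with $M\le I$ and energy $\kappa\ge1$, the largest closed-loop Gramian is $(r/\kappa)e^{2r}$ up to an absolute factor, where $\pi r=\kappa\arctan(\pi n/r)$.

Several tools come from other subjects. The function $\log\Lambda+\Lambda^{-1}-1$ is twice a Gaussian relative entropy, and the proof of Theorem \ref{thm:ineq} is a single-trajectory form of the completion of squares used in stochastic control and covariance steering \cite{DP,CGP}. The weaker version of that theorem with the Frobenius norm can also be derived from that theory, and it is closely related to Carleman's resolvent inequality \cite{Carleman}. The determinant estimate in Lemma \ref{lem:det} is familiar from least squares estimation \cite{LW}. The proof of Theorem \ref{thm:cons} uses Hardy's method for Carlson's inequality \cite{Hardy} and the argument behind Ky Fan's maximum principle \cite{Fan}. To our knowledge, Theorems \ref{thm:opt}, \ref{thm:main}, \ref{thm:threshold} and \ref{thm:cons} are new.

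\subsection{Notations}
All matrix functions are real, measurable and bounded on bounded intervals. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced operator norm, and $e_1,\dots,e_n$ for the canonical basis. For symmetric matrices, $P\le Q$ means that $Q-P$ is positive semidefinite. Identities involving derivatives hold almost everywhere. The symbols $o(\cdot)$ and $O(\cdot)$ refer to large times, unless otherwise indicated.

\subsection{Structure of the article}
Section 2 recalls the nonuniform notions and explains why the window must be fixed. Section 3 gives the optimal dimension-free bounds. Section 4 contains the main result, the preservation threshold and its dual for controllability. Section 5 treats skew-symmetric plants.

\section{Observability: basic notions and nonuniform preliminaries}

The next two definitions follow \cite{HMR,H}, except that we allow $\varepsilon=0$ and arbitrary real exponents $\nu_0,\nu_1$.

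\begin{definition}
The plant has the nonuniform Kalman property with exponent $\varepsilon\ge0$ if
\[
\|\Phi_A(t,\tau)\|\le e^{\varepsilon\tau}\alpha(|t-\tau|)\qquad\text{for all }t,\tau\ge0,
\]
for some function $\alpha$ bounded on bounded sets. It has nonuniform bounded growth with exponent $\varepsilon$ if one can take $\alpha(s)=K_0e^{as}$.
\end{definition}

\begin{definition}\label{def:nuco}
The pair $(A,C)$ is \textnormal{NUCO} with exponents $(\nu_0,\nu_1)$ if there are positive functions $\vartheta_0,\vartheta_1,\sigma_0$ such that
\begin{equation}\label{nuco}
\vartheta_0(\sigma)e^{-2\nu_0t}I\le M(t,t+\sigma)\le\vartheta_1(\sigma)e^{2\nu_1t}I
\qquad\text{for }t\ge0,\ \sigma\ge\sigma_0(t).
\end{equation}
It is \textnormal{NUCO} with a fixed window if $\sigma_0$ can be taken constant.
\end{definition}

The example in \cite[Section 3.2]{H} has a fixed window. Without some restriction on $\sigma_0$ the exponents carry no information, and Definition \ref{def:nuco} reduces to complete observability, although it is described in \cite{H} as more restrictive.

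\begin{lemma}
Suppose that for each $t\ge0$ there is $T>t$ with $M(t,T)>0$. Then $(A,C)$ is \textnormal{NUCO} with exponents $(0,0)$.
\end{lemma}

\begin{proof}
For each integer $j\ge1$ choose $T_j>j$ with $M(j,T_j)>0$, and set $\sigma_0=T_j$ on $[j-1,j)$. By compactness there is $c_j>0$ such that
\[
M(t,t+\sigma)\ge\Phi_A^\top(j,t)M(j,T_j)\Phi_A(j,t)\ge c_jI
\]
for $t\in[j-1,j)$ and $\sigma\ge T_j$. These conditions force $t<j<\sigma$. Hence we may take $\vartheta_0(\sigma)=\min_{j\le\sigma+1}c_j$ and $\vartheta_1(\sigma)=1+\max_{0\le t\le\sigma}\|M(t,t+\sigma)\|$.
\end{proof}

For this reason, our statements on optimal exponents concern fixed windows. The following change of variables will normalize the examples.

\begin{remark}\label{rem:gauge}
Let $g>0$ be locally Lipschitz. Passing to the state $x/g$ replaces $(A,C,K)$ by $(A-(\dot g/g)I,\ gC,\ K/g)$, and multiplies both $M(t,T)$ and $\tilde M(t,T)$ by $g(t)^2$. If $g$ is a constant multiple of $e^{\nu t}$, nonuniform bounded growth is preserved with the same exponent $\varepsilon$.
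\end{remark}

\section{Optimal Gramian bounds; inequality and example}

\subsection{Comparison of the two Gramians}
The function
\[
h(\Lambda)=\log\Lambda+\Lambda^{-1}-1
\]
decreases from $+\infty$ to $0$ on $(0,1]$ and increases to $+\infty$ on $[1,\infty)$. For $\kappa\ge0$, let $\Lambda_-(\kappa)\le1\le\Lambda_+(\kappa)$ be the solutions of $h(\Lambda)=\kappa$. Since $h(\Lambda)\ge\log\Lambda-1$ and $h(\Lambda)\ge(2\Lambda)^{-1}-1$, we have
\begin{equation}\label{Lambda}
\Lambda_-(\kappa)\ge\frac1{2(1+\kappa)},\qquad\Lambda_+(\kappa)\le e^{1+\kappa}.
\end{equation}

\begin{theorem}\label{thm:ineq}
If $\int_t^T\|M(s,T)^{1/2}K(s)\|^2\,ds\le\kappa$, then
\[
\Lambda_-(\kappa)\,M(t,T)\le\tilde M(t,T)\le\Lambda_+(\kappa)\,M(t,T).
\]
\end{theorem}

\begin{proof}
Write $M=M(s,T)$ and $k=\|M^{1/2}K\|$. As a function of $s$,
\begin{equation}\label{lyap}
\dot M=-A^\top M-MA-C^\top C .
\end{equation}
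Let $(x,y)$ solve \eqref{closed}, fix $\eta>0$, and define
\[
V(s)=\eta+x^\top(s)M(s,T)x(s),\qquad
\tilde V(s)=\eta+\int_s^T|y|^2,\qquad \zeta=\frac1V-\frac1{\tilde V}.
\]
Then $\tilde V'=-|y|^2$ and $V'=-|y|^2-2x^\top MKy$. Also $|x^\top MKy|\le k\sqrt V\,|y|$. Therefore
\begin{align*}
\frac{d}{ds}\,h\Bigl(\frac{\tilde V}{V}\Bigr)
&=V\zeta\Bigl(\frac{\tilde V'}{\tilde V}-\frac{V'}{V}\Bigr)
=V\zeta^2|y|^2+2\zeta\,x^\top MKy\\
&\ge\bigl(\sqrt V\,|\zeta|\,|y|-k\bigr)^2-k^2\ge-k^2 .
\end{align*}
As $V(T)=\tilde V(T)$, integration gives $h(\tilde V(t)/V(t))\le\kappa$, that is,
\[
\Lambda_-(\kappa)V(t)\le\tilde V(t)\le\Lambda_+(\kappa)V(t).
\]
Now $\tilde V(t)=\eta+x^\top(t)\tilde M(t,T)x(t)$ and $x(t)$ is arbitrary. It remains to let $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:H}
Suppose that the plant has the nonuniform Kalman property with exponent $\varepsilon$, that $\|K(t)\|\le\mathcal Ke^{\delta t}$ and $\|C(t)\|\le\mathcal Ce^{-\gamma t}$ with real $\gamma,\delta$, and that $\gamma\ge\varepsilon+\delta$. For $s\in[t,t+\sigma]$ we have $\|M(s,t+\sigma)\|\le b_\sigma e^{2(\varepsilon-\gamma)s}$, with $b_\sigma$ independent of $s$ and $t$. So Theorem \ref{thm:ineq} applies with
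\[
\kappa=\sigma b_\sigma\mathcal K^2e^{-2(\gamma-\varepsilon-\delta)t}.
\]
Hence $(A,C)$ is \textnormal{NUCO} if and only if $(A-KC,C)$ is, with the same exponents and the same function $\sigma_0$. Under \eqref{Hhyp}, both factors $\Lambda_\pm$ even tend to $1$ as $t\to\infty$.
\end{remark}

\subsection{An example showing that both constants are optimal}
The next statement covers both constant and exponential bounds on the Gramian.

\begin{theorem}\label{thm:opt}
Fix $t\ge0$, $\sigma>0$, $\kappa>0$ and locally Lipschitz functions $0<\beta_0\le\beta_1$ on $[0,\infty)$. If
\[
\beta_0(s)I\le M(s,s+\sigma)\le\beta_1(s)I\quad\text{for all }s\ge0,
\qquad\int_t^{t+\sigma}\beta_1(s)\|K(s)\|^2ds\le\kappa,
\]
then
\[
\Lambda_-(\kappa)\beta_0(t)I\le\tilde M(t,t+\sigma)\le\Lambda_+(\kappa)\beta_1(t)I .
\]
Neither factor can be replaced by a better one valid in all dimensions, even for single-output systems and gains vanishing outside $[t,t+\sigma]$. If $\beta_0=\beta_1$ is constant, this remains true for constant pairs $(A,C)$ with $A$ skew-symmetric.
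\end{theorem}

\begin{proof}
For $s\in[t,t+\sigma]$ we have $M(s,t+\sigma)\le M(s,s+\sigma)\le\beta_1(s)I$, so the bounds follow from Theorem \ref{thm:ineq}. For optimality, fix any $\Lambda$ with $h(\Lambda)<\kappa$.

\emph{Step 1: $t=0$, $\sigma=1$, $\beta_0=\beta_1=1$.} Put $X=\Lambda^{-1}-1>-1$ and
\[
k(s)=\frac{X}{1+Xs},\qquad y_*(s)=\frac1{1+Xs},\qquad0\le s\le1 .
\]
Direct integration gives
\[
y_*(s)+\int_0^sk\,y_*=1,\qquad\int_0^1y_*^2=\Lambda,\qquad
\int_0^1(1-s)k(s)^2ds=h(\Lambda).
\]
As state space take the real trigonometric polynomials of period $1$ and degree at most $N$, with the norm of $L^2(0,1)$. Let $P_N$ be the orthogonal projection onto this space. Set $Af=f'$ and $Cf=f(0)$. Then $A$ is skew-symmetric and $Ce^{As}f=f(s)$, so $M(s,s+1)=I$ for every $s$. Define
\[
K(p)=k(p)\,e^{Ap}P_N\mathbf 1_{[p,1]}\quad\text{for }p\in[0,1],
\]
and $K=0$ elsewhere. Since $\|K(p)\|^2\le(1-p)k(p)^2$, the energy of $K$ is at most $h(\Lambda)$.

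Let $y_N$ be the closed-loop output for the initial state $f\equiv1$, which is a unit vector. By variation of constants, $(I+\mathcal V_N)y_N=1$, where $\mathcal V_N$ is the Volterra operator on $L^2(0,1)$ with kernel $k(p)(P_N\mathbf 1_{[p,1]})(s)$ for $p<s$. Let $\mathcal V$ be the Volterra operator with kernel $k(p)$. By the Hilbert--Schmidt bound and dominated convergence,
\[
\|\mathcal V_N-\mathcal V\|^2\le\int_0^1k(p)^2\,\|P_N\mathbf 1_{[p,1]}-\mathbf 1_{[p,1]}\|_{L^2}^2\,dp\longrightarrow0\qquad(N\to\infty).
\]
As $I+\mathcal V$ is invertible, $y_N\to y_*$ in $L^2(0,1)$. Thus $\langle\tilde M(0,1)f,f\rangle\to\Lambda$.

\emph{Step 2: the general case.} The triple
\[
\bigl(\sigma^{-1}A,\ \sigma^{-1/2}C,\ \sigma^{-1/2}K((\cdot-t)/\sigma)\bigr)
\]
transfers the example to $[t,t+\sigma]$, with the same Gramians and energy. Apply Remark \ref{rem:gauge} with $g^2=\beta_1$. The hypotheses hold, and the value of $\tilde M(t,t+\sigma)$ on $f$ tends to $\Lambda\beta_1(t)$.

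For the lower bound, fix $N$ and use $g^2=\beta_1-\chi(\beta_1-\beta_0)$, where $\chi$ is Lipschitz, $0\le\chi\le1$ and $\chi(t)=1$. Since $h(\Lambda)<\kappa$, the weighted energy stays below $\kappa$ if the support of $\chi$ is short enough. The value of $\tilde M(t,t+\sigma)$ on $f$ now tends to $\Lambda\beta_0(t)$ as $N\to\infty$. Finally, $\Lambda$ can be taken arbitrarily close to either of $\Lambda_\pm(\kappa)$.
\end{proof}

\begin{remark}
For $\kappa>0$ one has $h\bigl((1+\sqrt\kappa)^{-2}\bigr)>\kappa$ and $h(e^\kappa)<\kappa$. So the first constant in \eqref{SBconst} is valid but never optimal, while the second is too small, by a factor less than $e$.
\end{remark}

\section{The exact loss of observability in a nonuniform context}

\subsection{Main result}
The function $\Delta$ in \eqref{Delta} is continuous, nondecreasing in each variable and homogeneous of degree one.

\begin{theorem}\label{thm:main}
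Fix $\sigma>0$, $\vartheta>0$, $\nu\in\mathbb R$ and $c\ge0$. Suppose that
\begin{equation}\label{H}
\begin{gathered}
M(t,t+\sigma)\le\vartheta e^{2\nu t}I\quad\text{for all }t\ge0,\\
\limsup_{t\to\infty}\frac1{2t}\int_t^{t+\sigma}\vartheta e^{2\nu s}\|K(s)\|^2ds\le c,
\end{gathered}
\end{equation}
and let $\tilde\nu=\limsup_{t\to\infty}(2t)^{-1}\log\|\tilde M(t,t+\sigma)\|$.
\begin{itemize}
\item[a)] We have $\tilde\nu\le\nu+c$, and there is $b>0$ such that
\[
\tilde M(t,t+\sigma)\ge\frac{b}{1+t}\,M(t,t+\sigma)\qquad\text{for all }t\ge0.
\]
\item[b)] If the plant has the nonuniform Kalman property with exponent $\varepsilon$, then
\[
\tilde\nu\le\nu+\Delta(c,n\varepsilon).
\]
\item[c)] For all $\sigma,\vartheta,\nu$ as above and all $n\ge1$, $\varepsilon>0$, $c>0$, equality holds in b) for some single-output triple $(A,C,K)$ of dimension $n$ satisfying \eqref{H}. Its plant has nonuniform bounded growth with exponent $\varepsilon$, and $(A,C)$ is \textnormal{NUCO} with a fixed window and exponents $(-\nu,\nu)$.
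\end{itemize}
\end{theorem}

Taking $\varepsilon\ge c$ in c) shows that the bound $\nu+c$ in a) is attained in every dimension. We need two lemmas. The first limits the total output, relative to the size of the state, that the gain can act on.

\begin{lemma}\label{lem:det}
Let $t<T$ and $\eta>0$, and define
\[
Q(s)=M(s,T)+\eta\,\Phi_A^\top(t,s)\Phi_A(t,s),
\]
\[
\kappa=\int_t^T\|Q^{1/2}K\|^2,\qquad d=\log\det\bigl(I+\eta^{-1}M(t,T)\bigr).
\]
Then
\begin{equation}\label{det1}
\tilde M(t,T)\le d\,e^{\Delta(\kappa,d)}\,Q(t).
\end{equation}
Moreover, along every nonzero solution of \eqref{closed}, $V=x^\top Qx$ satisfies
\begin{equation}\label{det2}
|\log V(s)-\log V(t)|\le d+2\sqrt{\kappa d},\qquad t\le s\le T.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q$ is positive definite and solves \eqref{lyap}. Set
\[
R(s)=\Phi_A^\top(s,t)Q(s)\Phi_A(s,t).
\]
Then $R(t)=M(t,T)+\eta I$, $R(T)=\eta I$ and $\dot R=-\Phi_A^\top(s,t)C^\top C\,\Phi_A(s,t)$. By Jacobi's formula, $(\log\det R)'=-\tr(CQ^{-1}C^\top)$. Since $|y|^2\le\|CQ^{-1/2}\|^2V$, it follows that
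\[
\theta(s):=\int_t^s\frac{|y|^2}{V}\le\int_t^T\tr(CQ^{-1}C^\top)=d .
\]
From $\dot V=-|y|^2-2x^\top QKy$ we get $|(\log V)'+\dot\theta|\le2\|Q^{1/2}K\|\,\dot\theta^{1/2}$. The Cauchy--Schwarz inequality yields
\[
|\log V(s)-\log V(t)+\theta(s)|\le2\sqrt{\kappa\,\theta(s)} .
\]
This proves \eqref{det2}, and it shows that $V(s)\le e^{\Delta(\kappa,d)}V(t)$. Hence
\[
\int_t^T|y|^2=\int_t^TV\dot\theta\le d\,e^{\Delta(\kappa,d)}V(t),
\]
which is \eqref{det1}.
\end{proof}

The second lemma provides the extremal plants. They observe one coordinate at a time and, at sparse times, contract each coordinate as much as nonuniform bounded growth permits.

\begin{lemma}\label{lem:model}
Let $n\ge1$ and $\ell,\varepsilon>0$. For $j\ge1$, let $\sigma_j$ be a positive integer multiple of $n\ell$, and let $t_j\ge\sigma_j$ satisfy $t_{j+1}\ge4t_j$. Put $\mathcal I_j=[t_j,t_j+\sigma_j)$ and
\[
\lambda(s)=\begin{cases}1+n\varepsilon t_j/\sigma_j&\text{if }s\in\mathcal I_j,\\1&\text{if }s\notin\bigcup_j\mathcal I_j,\end{cases}
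\qquad i(s)=1+\bigl(\lfloor s/\ell\rfloor\bmod n\bigr),
\]
\[
A(s)=-\lambda(s)\,e_{i(s)}e_{i(s)}^\top,\qquad C(s)=\sqrt{2\lambda(s)}\;e_{i(s)}^\top .
\]
Then the plant has nonuniform bounded growth with exponent $\varepsilon$, and
\[
(1-e^{-2\ell})I\le M(t,t+\sigma)\le I\qquad\text{for }t\ge0,\ \sigma\ge n\ell .
\]
\end{lemma}

\begin{proof}
Let $t\le\tau$. Since $A+A^\top=-C^\top C$, we have
\[
M(t,\tau)=I-\Phi_A^\top(\tau,t)\Phi_A(\tau,t).
\]
The matrix $\Phi_A(\tau,t)$ is diagonal with entries in $(0,1]$, and they are at most $e^{-\ell}$ if $\tau-t\ge n\ell$. This proves the Gramian bounds and the forward growth bound.

Inside $\mathcal I_j$, each coordinate is active for a total time $\sigma_j/n$. Hence
\[
\log\|\Phi_A(t,\tau)\|\le(\tau-t)+\varepsilon\sum_{j:\ \mathcal I_j\cap[t,\tau]\ne\emptyset}t_j .
\]
If the sum is not empty, let $q$ be its last index, so that $t_q\le\tau$. If it has other terms, then $t\le2t_{q-1}\le t_q/2$, and therefore $\sum_{j<q}t_j\le t_q/3\le\tau-t$. In all cases $\|\Phi_A(t,\tau)\|\le e^{\varepsilon\tau}e^{(1+\varepsilon)(\tau-t)}$.
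\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
a) For $s\in[t,t+\sigma]$ we have $M(s,t+\sigma)\le\vartheta e^{2\nu s}I$. So Theorem \ref{thm:ineq} applies with a locally bounded function $\kappa(t)\le2ct+o(t)$. Both claims follow from \eqref{Lambda}.

\smallskip
b) There is a constant $G$ such that $\|\Phi_A(t,s)\|$ and $\|\Phi_A(s,t)\|$ are at most $Ge^{\varepsilon t}$ whenever $t\le s\le t+\sigma$. For $t\ge1$, apply Lemma \ref{lem:det} with $T=t+\sigma$ and $\eta=\vartheta t^{-1}e^{2(\nu-\varepsilon)t}$. Uniformly in $s\in[t,T]$,
\begin{equation}\label{Qbounds}
\frac{\vartheta}{G^2t}\,e^{(2\nu-4\varepsilon)t}I\le Q(s)\le\bigl(1+O(1/t)\bigr)\vartheta e^{2\nu s}I .
\end{equation}
Together with \eqref{H}, this gives
\begin{equation}\label{kd}
\kappa\le2ct+o(t),\qquad d\le n\log(1+te^{2\varepsilon t})=2n\varepsilon t+o(t).
\end{equation}
By \eqref{det1} and the properties of $\Delta$,
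\[
\log\|\tilde M(t,t+\sigma)\|\le2\nu t+2t\,\Delta(c,n\varepsilon)+o(t).
\]

\smallskip
c) By Remark \ref{rem:gauge} with $g=\sqrt\vartheta\,e^{\nu t}$, it suffices to treat $\vartheta=1$ and $\nu=0$. Put
\[
\varepsilon'=\min\{\varepsilon,c/n\},\qquad\mu=\sqrt{c/(n\varepsilon')}\ge1,
\]
so that $\mu^2n\varepsilon'=c$ and $(2\mu-1)n\varepsilon'=\Delta(c,n\varepsilon)$. Take the pair of Lemma \ref{lem:model} with $\varepsilon'$ in place of $\varepsilon$, and with $\ell=\sigma/n$, $\sigma_j=\sigma$, $t_j=4^j\sigma$. It has the required growth and Gramian bounds. On $\mathcal I_j$ we have $\lambda=\lambda_j:=1+n\varepsilon't_j/\sigma$, and $i(s)$ takes the values $1,\dots,n$ on consecutive intervals of length $\ell$.

With the convention $e_{n+1}=0$, define
\[
K(s)=-\mu\sqrt{2\lambda_j}\;e_{i(s)}-\frac1{\sqrt{2\lambda_j}}\;e_{i(s)+1}\qquad\text{for }s\in\mathcal I_j,
\]
and $K=0$ outside these intervals. Then
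\[
\int_{\mathcal I_j}\|K\|^2\le\sigma(2\mu^2\lambda_j+1)=2ct_j+O(1).
\]
A window $[t,t+\sigma]$ meets at most one $\mathcal I_j$, and in that case $t_j\le t+\sigma$. Thus \eqref{H} holds.

Let $p=(2\mu-1)\lambda_j$. On the $i$-th subinterval of $\mathcal I_j$ the closed loop is
\[
\dot x_i=p\,x_i,\qquad\dot x_{i+1}=x_i\quad(\text{if }i<n),
\]
and the other coordinates are constant. So the first term of $K$ amplifies the observed coordinate, and the second passes the result to the next one. If $x(t_j)=e_1$, induction shows that $x_i$ equals $\bigl((e^{p\ell}-1)/p\bigr)^{i-1}$ at the start of the $i$-th subinterval. Keeping only the output on the last subinterval, we obtain
\[
e_1^\top\tilde M(t_j,t_j+\sigma)e_1\ge
2\lambda_j\Bigl(\frac{e^{p\ell}-1}{p}\Bigr)^{2(n-1)}\frac{e^{2p\ell}-1}{2p}.
\]
The logarithm of the right-hand side is
\[
2p\sigma+O(\log t_j)=2t_j\,\Delta(c,n\varepsilon)+O(\log t_j).
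\]
Hence $\tilde\nu\ge\Delta(c,n\varepsilon)$, and b) gives equality.
\end{proof}

\subsection{The threshold for preservation}
Definition \ref{def:nuco} requires one pair of exponents for all large $\sigma$. This leads to the following threshold.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{itemize}
\item[a)] Let $(A,C)$ be \textnormal{NUCO} with a fixed window and exponents $(\nu_0,\nu_1)$, and suppose that
\begin{equation}\label{small}
\int_t^{t+1}e^{2\nu_1s}\|K(s)\|^2ds=o(t).
\end{equation}
Then, for every $\omega>0$, the pair $(A-KC,C)$ is \textnormal{NUCO} with the same window and exponents $(\nu_0+\omega,\nu_1+\omega)$. If the plant has the nonuniform Kalman property, so does the closed loop, possibly with a larger exponent.
\item[b)] Let $\nu_1\in\mathbb R$, $\varepsilon>0$ and $\mathcal K>0$. There is a scalar pair $(A,C)$, having nonuniform bounded growth with exponent $\varepsilon$ and \textnormal{NUCO} with a fixed window and exponents $(-\nu_1,\nu_1)$, such that for
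\[
K(t)=-\mathcal K\sqrt t\,e^{-\nu_1t}
\]
the closed loop is not \textnormal{NUCO} with a fixed window, for any exponents. In particular, $o(t)$ cannot be replaced by $O(t)$ in \eqref{small}.
\end{itemize}
\end{theorem}

\begin{proof}
a) For each $\sigma\ge\sigma_0$, the hypotheses \eqref{H} hold with $\vartheta=\vartheta_1(\sigma)$, $\nu=\nu_1$ and $c=0$. The first claim follows from Theorem \ref{thm:main} a) and the continuity of $\tilde M$.

Suppose that the plant has the nonuniform Kalman property with exponent $\varepsilon$. By \eqref{det2}, \eqref{Qbounds} and \eqref{kd},
\[
\bigl|\log|x(s)|-\log|x(t)|\bigr|\le(n+2)\varepsilon t+o(t),
\]
uniformly over $s\in[t,t+\sigma]$ and over the nonzero solutions of \eqref{closed}. Hence, for any $\tilde\varepsilon>(n+2)\varepsilon$, the nondecreasing function
\[
\tilde\alpha(\sigma)=\sup_{|t-\tau|\le\sigma}e^{-\tilde\varepsilon\tau}\|\Phi_{A-KC}(t,\tau)\|
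\]
is finite. This proves the second claim.

\smallskip
b) By Remark \ref{rem:gauge} we may assume $\nu_1=0$. Use Lemma \ref{lem:model} with $n=\ell=1$ and $t_j=4^j$, choosing integers $1\le\sigma_j\le j$ so that each positive integer occurs infinitely often. On $\mathcal I_j$ we have $C^2\ge2$ and
\[
A(s)-K(s)C(s)=\mathcal K\sqrt{2s\lambda(s)}-\lambda(s)\ge
p_j:=\frac{t_j}{\sigma_j}\bigl(\mathcal K\sqrt{2\varepsilon\sigma_j}-\varepsilon\bigr)-1 .
\]
Fix an integer $\sigma$ with $\mathcal K\sqrt{2\varepsilon\sigma}>\varepsilon$. For all large $j$ with $\sigma_j=\sigma$ we get $\tilde M(t_j,t_j+\sigma)\ge(e^{2p_j\sigma}-1)/p_j$. Therefore
\[
\limsup_{t\to\infty}\frac{\log\tilde M(t,t+\sigma)}{2t}\ge\mathcal K\sqrt{2\varepsilon\sigma}-\varepsilon .
\]
The right-hand side is unbounded in $\sigma$, so no upper exponent works for all large $\sigma$.
\end{proof}

\subsection{Consequence of duality; the threshold for controllability}
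Consider the two controllability Gramians
\[
W(t,T)=\int_t^T\Phi_A(t,s)B(s)B^\top(s)\Phi_A^\top(t,s)\,ds,
\]
\[
W^*(t,T)=\Phi_A(T,t)W(t,T)\Phi_A^\top(T,t).
\]
Following \cite{HMR}, the pair $(A,B)$ is \emph{nonuniformly completely controllable} (NUCC) if both satisfy estimates of the form \eqref{nuco}. We again speak of a fixed window when $\sigma_0$ is constant.

\begin{theorem}
Suppose that the plant has the nonuniform Kalman property and that $(A,B)$ is \textnormal{NUCC} with a fixed window. Let $\mu_1$ be the upper exponent of $W$. If
\[
\int_t^{t+1}e^{2\mu_1s}\|L(s)\|^2ds=o(t),
\]
then $(A-BL,B)$ is \textnormal{NUCC} with a fixed window. The statement is false with $O(t)$ in place of $o(t)$, already for $n=1$.
\end{theorem}

\begin{proof}
We use the duality of \cite[Section 3.1]{H}. Since $\Phi_{-A^\top}(t,\tau)=\Phi_A^\top(\tau,t)$, the matrix $W$ is the observability Gramian of $(-A^\top,B^\top)$, and the nonuniform Kalman property passes between $A$ and $-A^\top$. Replacing $A$ by $A-BL$ corresponds to the gain $K=-L^\top$.

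By Theorem \ref{thm:threshold} a), the closed-loop Gramian $W$ satisfies the required estimates, and $A-BL$ has the nonuniform Kalman property. This property transfers the estimates from $W$ to $W^*$, with larger exponents. For the last assertion, take the dual of the example in Theorem \ref{thm:threshold} b), which is NUCC with a fixed window by the same transfer.
\end{proof}

\section{Skew-symmetric plants; the role of the dimension}

If $A(s)$ is skew-symmetric for all $s$, then $\Phi_A$ is orthogonal, and the growth bound in \eqref{Hhyp} holds with $K_0=1$ and $a=\varepsilon=0$. By Theorem \ref{thm:opt}, even this hypothesis does not improve the dimension-free constants. We now find its effect in each dimension.

Let $\Gamma_n(\kappa)$ be the supremum of $\|\tilde M(0,1)\|$ over all triples of dimension $n$, with any number of outputs, such that
\[
A(s)^\top=-A(s),\qquad M(0,1)\le I,\qquad\int_0^1\|K(s)\|^2ds\le\kappa .
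\]
Other windows and other constant bounds on $M$ reduce to this case by scaling.

\begin{theorem}\label{thm:cons}
Let $n\ge1$ and $\kappa\ge1$, and let $r>0$ be the unique solution of
\[
\pi r=\kappa\arctan(\pi n/r).
\]
Then
\[
e^{-6\pi}\,\frac r\kappa\,e^{2r}\le\Gamma_n(\kappa)\le80e^{2\pi}\,\frac r\kappa\,e^{2r}.
\]
The lower bound is achieved by constant matrices $A,C,K$ with a single output and $M(t,t+1)=I$.
\end{theorem}

\begin{remark}
We have $2r\sim\kappa$ as $\kappa/n\to0$, and $2r\sim2\sqrt{n\kappa}$ as $\kappa/n\to\infty$. The theorem describes the whole transition between these regimes. It also shows that, in this class, time dependence and additional outputs increase the worst case by at most an absolute factor.
\end{remark}

\begin{proof}
For $p>0$ put
\[
f_p(\omega)=\frac1{p^2+\omega^2},\qquad
\Theta(p)=\frac1\pi\int_0^{\pi n}f_p=\frac{\arctan(\pi n/p)}{\pi p},\qquad
S(p)=\sum_{j=0}^{n-1}f_p(\pi j).
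\]
Then $\Theta(r)=1/\kappa$, and $p\,\Theta(p)$ is decreasing. Since $|(\log f_p)'|\le1/p$,
\begin{equation}\label{slow}
f_p(\omega)\le e^{\pi/p}f_p(\omega')\qquad\text{whenever }|\omega-\omega'|\le\pi .
\end{equation}

\emph{Step 1: a change of time.} The orthogonal change of variables $x=\Phi_A(s,0)z$ reduces the upper bound to the case $A=0$, in which $\int_0^1C^\top C\le I$. Let $x$ solve \eqref{closed} with $|x(0)|=1$, and write $x=e^\rho\xi$ with $|\xi|=1$. Then
\[
\dot\rho^2+|\dot\xi|^2=\frac{|\dot x|^2}{|x|^2}\le\|K\|^2|C\xi|^2,
\qquad J:=\int_0^1|C\xi|^2\le\tr M(0,1)\le n .
\]
We may assume $J>0$, since otherwise the output vanishes. Define $\tau(s)=J^{-1}\int_0^s|C\xi|^2$. For $Z=(\rho,\xi)$ and $s_1<s_2$, the Cauchy--Schwarz inequality gives
\[
|Z(s_2)-Z(s_1)|^2\le J\bigl(\tau(s_2)-\tau(s_1)\bigr)\int_{s_1}^{s_2}\|K\|^2 .
\]
Thus $Z=\hat Z\circ\tau$ for a function $\hat Z=(\hat\rho,\hat\xi)$ on $[0,1]$, and every partition $(\tau_i)$ of $[0,1]$ satisfies
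\[
\sum_i\frac{|\hat Z(\tau_{i+1})-\hat Z(\tau_i)|^2}{\tau_{i+1}-\tau_i}\le J\kappa .
\]
By F.~Riesz's characterization of $H^1$ through these sums, $\hat Z\in H^1(0,1)$ and
\begin{equation}\label{budget}
\int_0^1(\hat\rho')^2+D\le J\kappa,\qquad\text{where }D:=\int_0^1|\hat\xi'|^2 .
\end{equation}

\emph{Step 2: a large output forces the direction to move.} We claim that
\begin{equation}\label{carlson}
J\le(p^2+D)\,S(p)\qquad\text{for every }p>0 .
\end{equation}
Expand $\hat\xi=\sum_{j\ge0}a_j\phi_j$, with $a_j\in\mathbb R^n$, in the basis $\phi_0=1$, $\phi_j(\tau)=\sqrt2\cos\pi j\tau$. Then $\sum|a_j|^2=1$ and $\sum\pi^2j^2|a_j|^2=D$. The functions $\psi_j=(\phi_j\circ\tau)\sqrt{\dot\tau}$ are orthonormal in $L^2(0,1)$, and $\xi\sqrt{\dot\tau}=\sum a_j\psi_j$.

Let $w=C^\top C\xi/|C\xi|$, with $w=0$ where $C\xi=0$, and let $b_j=\int_0^1w\psi_j\in\mathbb R^n$. For a unit vector $v$ we have $|v^\top w|\le|Cv|$, so Bessel's inequality gives $\sum_j(v^\top b_j)^2\le1$. Consequently $|b_j|\le1$ and $\sum_j|b_j|^2\le n$. As $f_p(\pi j)$ decreases with $j$, this implies
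\[
\sum_j|b_j|^2f_p(\pi j)\le S(p).
\]
Since $w^\top\xi=|C\xi|$,
\[
\sqrt J=\int_0^1w^\top\xi\sqrt{\dot\tau}=\sum_jb_j^\top a_j
\le\Bigl(\sum_j(p^2+\pi^2j^2)|a_j|^2\Bigr)^{1/2}S(p)^{1/2},
\]
which proves \eqref{carlson}.

\emph{Step 3: the upper bound.} Take $p=r+\pi$. By \eqref{slow},
\[
S(p)\le e^{\pi/p}\Theta(p)\le e^{\pi/p}\,\frac rp\,\Theta(r)
=e^{\pi/p}\Bigl(1-\frac\pi p\Bigr)\frac1\kappa\le\frac1\kappa .
\]
So \eqref{carlson} gives $J\kappa\le p^2+D$, and \eqref{budget} gives $\int_0^1(\hat\rho')^2\le p^2$. As $\hat\rho(0)=0$, we have $\hat\rho(\tau)\le p\sqrt\tau$. Therefore
\[
\int_0^1|Cx|^2=J\int_0^1e^{2\hat\rho}\le J\int_0^1e^{2p\sqrt\tau}d\tau\le\frac{Je^{2p}}p\le e^{2\pi}\frac Jr\,e^{2r}.
\]
It remains to show that $J\le80r^2/\kappa$.

If $r\ge\pi n$, the inequality $\arctan z\ge\pi z/4$ on $[0,1]$ gives $r^2/\kappa\ge\pi n/4$, and $J\le n$ suffices. If $r<\pi n$, then $\kappa<4r$. In this case use \eqref{carlson} with $p=\kappa+2$, for which
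\[
S(p)\le\frac1{p^2}+\frac1{2p}\le\frac1{2\kappa}.
\]
Since $D\le J\kappa$, we get $J\le1+p/2+J/2$. Hence $J\le\kappa+4\le5\kappa\le80r^2/\kappa$.

\emph{Step 4: the lower bound.} Let $\omega_j=\pi(2j-n-1)$ for $1\le j\le n$. On the real $n$-dimensional Euclidean space $\{z\in\mathbb C^n:\ z_{n+1-j}=\bar z_j\}$, define
\[
(Az)_j=\mathrm i\,\omega_jz_j,\qquad Cz=\sum_jz_j .
\]
The operator $A$ is skew-symmetric. The functions $e^{\mathrm i\omega_js}$ are orthonormal in $L^2(0,1)$, so $M(t,t+1)=I$. If $r<3\pi$, the gain $K=0$ proves the lower bound, because $r/\kappa<1/2$.

Let $r\ge3\pi$, and put $p=r-2\pi\ge\pi$ and $\Sigma=\sum_jf_p(\omega_j)$. The intervals $[\omega_j-\pi,\omega_j+\pi]$ tile $[-\pi n,\pi n]$. By \eqref{slow}, and because $e^z\le1+2z$ on $[0,1]$,
\[
\Sigma\ge e^{-\pi/p}\Theta(p)\ge e^{-\pi/p}\Bigl(1+\frac{2\pi}p\Bigr)\Theta(r)\ge\frac1\kappa .
\]
The vector $v$ with coordinates $v_j=f_p(\omega_j)$ satisfies
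\[
Cv=|(pI-A)v|^2=\Sigma,\qquad|v|^2\le\Sigma/p^2 .
\]
Take $K=-\Sigma^{-1}(pI-A)v$. Then $\|K\|^2=1/\Sigma\le\kappa$ and $(A-KC)v=pv$. Since $p\ge r/3$,
\[
\|\tilde M(0,1)\|\ge\frac{\Sigma^2}{|v|^2}\,\frac{e^{2p}-1}{2p}
\ge\frac{p\,(e^{2p}-1)}{2\kappa}\ge\frac{e^{-4\pi}}{12}\,\frac r\kappa\,e^{2r}.
\]
As $12<e^{2\pi}$, the proof is complete.
\end{proof}

\section{Conclusions and comments}

The effect of output feedback on the observability Gramian is controlled by the energy of the gain, weighted by the Gramian itself. With a fixed window, sublinear energy preserves NUCO without any growth hypothesis, and linear energy can destroy it. At the linear scale, the worst-case loss depends on the growth of the plant only through the product $n\varepsilon$.

The optimality statements refer to classes of systems, and a particular system may tolerate larger gains. Likewise, the threshold in Theorem \ref{thm:threshold} is expressed through $\nu_1$, and we make no claim about the necessity of the pointwise condition $\gamma\ge\varepsilon+\delta$ of Remark \ref{rem:H}. Two questions remain.

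\medskip
\noindent a) What replaces the arctangent equation of Theorem \ref{thm:cons} for uniformly bounded growth with a prescribed constant $K_0>1$?

\medskip
\noindent b) Our upper bounds hold for every gain $K=BF$, but the examples use $B=I$. What is the exact loss for a prescribed input matrix of rank less than $n$?

\end{document}
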